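\documentclass[11pt, leqno]{article}
\usepackage{times, amsfonts, amsmath, amssymb}

\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\ra{\rightarrow}
\def\alp{\alpha}
\def\eps{\epsilon}
\def\th{\theta}
\def\Pb{\bar{\Phi}}
\def\Nb{\mathcal{N}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{The optimal realized exponent: an exact trade-off between signal lengths and the deficiency of the scan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests for an elevated mean on an unknown interval in a sequence of $n$ Gaussian observations. Walther and Perry measure performance at signal length $w$ by the realized exponent, and they show that it is at most $1+O(L^{-1/2})$, $L=\log(en/w)$, for several calibrations of the scan statistic. We determine the best attainable realized exponents up to $o(1/L)$, which resolves the size of the underlying multiple testing problem to a factor $1+o(1)$. Every test obeys a Kraft-type inequality across signal lengths, with explicit weights and an explicit constant. A weighted average likelihood ratio attains equality, for any regular way of dividing the bound among the lengths. Scans with regular critical values do not: each of them can be improved at all lengths simultaneously, and we compute the factor that is lost. We also find the leading constants for the D\"umbgen--Spokoiny, Sharpnack--Arias-Castro and blocked calibrations and confirm the ordering that Walther and Perry predicted for them.
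\end{abstract}

\section{Introduction} \label{intro}

The basic model for the detection of a localized signal is
\be \label{model}
Y_i\ =\ \mu\,{\bf 1}(i\in I)+Z_i,\qquad i=1,\ldots,n,
\ee
with independent standard normal $Z_i$ and an unknown interval $I\subset(0,n]$ with integer endpoints. One tests $\mu=0$ against $\mu>0$. We call $\th=\sqrt{|I|}\,\mu$ the strength of the signal and write $\Pr_{I,\th}$ and $\Pr_0$ for the laws under the alternative and the null hypothesis. Put
$$
T_J=\frac{\sum_{i\in J}Y_i}{\sqrt{|J|}},\qquad L_w=\log\frac{en}{w},\qquad v_w=\sqrt{2L_w}.
$$
A {\sl scan} with critical values $c_w$ rejects if $T_J>c_{|J|}$ for some interval $J$. The calibration $DS_n$ of D\"umbgen and Spokoiny~(2001) has $c_w=v_w+\kappa_n$. To gain power against short signals, Walther and Perry~(2022) propose three others. The calibration $SAC_n$ has $c_w=\sqrt{v_w^2+4\log(1+\log w)}+\tau_n$. The blocked scan, adapted from Walther~(2010), gives the $B$th of a series of essentially dyadic blocks of lengths a level proportional to $1/B$. The Bonferroni scan applies a union bound on a sparse set of intervals. These tests use lengths up to about $n/4$, and $\kappa_n,\tau_n$ are determined by the level.

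The criterion of Walther and Perry is the {\sl realized exponent} $e_n(w)=\th_{min}(w)^2/(2L_w)$, where $\th_{min}(w)$ is the strength that a test needs in order to reach a prescribed power against a randomly placed signal of length $w$. Their Theorem~2 states that all four calibrations satisfy
\be \label{WP}
e_n(w)\ \leq\ 1+\frac{b}{\sqrt{\log(n/w)}}\qquad\mbox{for } w\leq n^p,\ p<1,
\ee
with an unspecified $b=b(p)$. They leave open a rigorous theory that would separate the calibrations. They also point out how precise such a theory should be. Multiplying the number of tests by a constant matters in practice, but it moves a critical value by only $O(L_w^{-1/2})$, and hence $e_n(w)$ by $O(1/L_w)$.

This paper gives an optimality theory with error $o(1/L_w)$. Theorem~\ref{lower} is a constraint that the realized exponents of any test must satisfy jointly. Theorem~\ref{upper} gives tests that meet it with equality. Theorem~\ref{scan} shows that scans with regular critical values miss it by an explicit factor, and Corollary~\ref{cor} turns (\ref{WP}) into an expansion for $DS_n$, $SAC_n$ and the blocked scan.

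The closest earlier result on power is due to Sharpnack and Arias-Castro~(2016). They obtain the limiting size and power of several scans whose windows are much longer than $\log n$, which in the present terms identifies the coefficient of $L_w^{-1/2}$ for those scans. Related power formulas are in Proksch et al.~(2018) and K\"onig et al.~(2020), and K\"ohne and Mies~(2025) evaluate realized exponents numerically. Null limits for the traditional scan are due to Siegmund and Venkatraman~(1995) and Kabluchko~(2011). Chan and Walther~(2013) show that averaging likelihood ratios over suitable intervals is optimal to first order. For {\sl independent} channels, the stable limit of the average likelihood ratio goes back to Dobrushin~(1958) and Burnashev and Begmatov~(1990), and it reappears for the harmonic mean p-value of Wilson~(2019). Burnaev and Golubev~(2017) and Golubev and Pouet~(2019) use it to compare Bayes tests with maximum-type tests. Our null calculations rest on the change of measure of Siegmund and Yakir~(2000). The new contributions are the expansion of the power to order $o(1/v_w)$ for overlapping intervals of unknown length, and the matching bound for arbitrary tests.

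Section~\ref{bound} states that bound, Section~\ref{methods} defines the tests, and Section~\ref{compare} compares them. Section~\ref{other} describes what is not covered. The proofs are in the Appendix.

\section{The realized level and a bound for all tests} \label{bound}

Fix a level $\alp$ and a power $\beta$ with $0<\alp<\beta<1$; Walther and Perry use $0.1$ and $0.8$. Let $W=W_n$ be integers with
$$
W\ra\infty,\qquad W\leq n\exp\bigl(-(\log\log n)^{10}\bigr).
$$
This allows $W=\lfloor n^p\rfloor$ for any $p\in(0,1)$. For an arbitrary test, $\th_{min}(w)\in[0,\infty]$ is the infimum of those $\th$ for which the power, averaged over the $n-w+1$ positions of $I$, is at least $\beta$ at all strengths $\geq\th$. For scans this is the definition of Walther and Perry, since their power increases with $\th$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Pb=1-\Phi$. We define the {\sl realized level} of a test by
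$$
p_n(w)=\Pb\bigl(\th_{min}(w)-z\bigr),\qquad z=\Phi^{-1}\Bigl(\frac{\beta-\alp}{1-\alp}\Bigr).
$$
It is the level that the test effectively spends on one interval of length $w$, so larger values are better. If $w\leq W$ and $\log(np_n(w)/w)=O(\log\log n)$, then $\Pb(x)\sim\phi(x)/x$ gives
\be \label{convert}
e_n(w)=1+\frac{\sqrt2\,z}{\sqrt{L_w}}+\frac1{L_w}\Bigl(\log\frac{w}{n\,p_n(w)\sqrt{4\pi L_w}}+\frac{z^2}2-1+o(1)\Bigr).
\ee
Thus $p_n(w)$ up to a factor $1+o(1)$ determines $e_n(w)$ up to $o(1/L_w)$.

Two quantities enter the bound. The first accounts for the overlap of intervals. Let $(U_a)_{a\in\mathbb{Z}}$ be a two-sided random walk with standard normal steps and $U_0=0$. For $m>0$ put
$$
V_a(m)=mU_a-\frac{m^2|a|}2,\qquad S(m)=\sum_a e^{V_a(m)},\qquad M(m)=\max_a e^{V_a(m)},
$$
$$
h(m)=\exp\bigl(-2\,\Ex\log S(m)\bigr),\qquad m_w=\frac{v_w}{\sqrt w},\qquad h_w=h(m_w).
$$
Here $V_a(m)$ is the log likelihood ratio for moving one endpoint of a signal with amplitude $m$ by $a$ steps. So $1/h_w$ is an effective number of intervals that the data cannot tell apart from the true one.

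The second quantity depends only on $\alp$. Let $\{x_i\}$ be a Poisson process on $(0,\infty)$ with intensity $x^{-2}$, and let
$$
\zeta=\lim_{\eps\downarrow0}\Bigl(\sum_{x_i>\eps}x_i-\log\frac1\eps\Bigr).
$$
Up to a shift, $\zeta$ has the Landau distribution, which is stable with index 1 and has a bounded, positive density on the real line. Let $\zeta_\alp$ be its $(1-\alp)$-quantile and
$$
K=\exp\Bigl(-\Ex\bigl[\log(\zeta_\alp-\zeta)\,\big|\,\zeta<\zeta_\alp\bigr]\Bigr).
$$

\begin{Theorem} \label{lower}
Every sequence of tests with level at most $\alp$ in model (\ref{model}) satisfies
\be \label{kraft}
\limsup_{n\ra\infty}\ \sum_{w\leq W}n\,h_w\,p_n(w)\ \leq\ K.
\ee
\end{Theorem}

There is no assumption on the test or on the way $p_n(w)$ depends on $w$. Like Kraft's inequality for code lengths, (\ref{kraft}) is a budget that the signal lengths have to share.

\section{Two ways of dividing the level among signal lengths} \label{methods}

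Call positive numbers $(x_w)_{w\leq W}$, which may depend on $n$, {\sl smooth} if
$$
|\log(x_w/x_{w'})|\leq C\,|\log(w/w')|\qquad\mbox{for all }w,w'\leq W,
$$
with $C$ independent of $n$. A {\sl regular allocation} is a smooth probability vector $(q_w)_{w\leq W}$ with $wq_w\geq(\log n)^{-C}$. Examples are $q_w\propto1/w$, which treats dyadic scales equally, and $q_w\propto1/(w\log^2(ew))$, which favors short signals.

\subsection{The weighted average likelihood ratio}

Given a regular allocation, define $u_w$ by $n\,h_w\Pb(u_w)=Kq_w$, which is possible for large $n$, and put
$$
ALR_n=\sum_{|J|\leq W}h_{|J|}\exp\Bigl((u_{|J|}+z)(T_J-u_{|J|})\Bigr).
$$
The test rejects if $ALR_n$ exceeds the $(1-\alp)$-quantile of its null distribution.

\subsection{Regular scans}

A scan is {\sl regular} if it has exact level $\alp$, the numbers $(\Pb(c_w))_{w\leq W}$ are smooth, and $c_w\leq v_w+C$ for $w\leq W$. The critical values for $w>W$ are arbitrary and may be infinite. Both $DS_n$ and $SAC_n$ are regular. The performance of regular scans involves
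$$
K^*=\log\frac1{1-\alp},\qquad g(m)=\Ex\frac{M(m)}{S(m)},\qquad
\Delta(m)=g(m)^2\exp\Bigl(-2\,\Ex\log\frac{M(m)}{S(m)}\Bigr).
$$
It is known that
\be \label{g}
g(m)=\exp\Bigl(-2\sum_{k\geq1}k^{-1}\Pb(m\sqrt k/2)\Bigr),\qquad g(m)\sim\frac{m^2}2\ \mbox{ as }m\ra0;
\ee
see Siegmund and Yakir~(2000). In the notation of Siegmund~(1985), $g(m)=m^2\nu(m)/2$. Below, $\gamma$ is Euler's constant.

\begin{Proposition} \label{const}
We have $K>K^*$ for every $\alp$, and $1\leq\Delta(m)\leq C$ for all $m$. As $m\ra\infty$, $h(m)\ra1$ and $\Delta(m)\ra1$. As $m\ra0$,
$$
h(m)\sim\tfrac14e^{-2-2\gamma}m^4,\qquad\Delta(m)\ra e^{2\gamma-1}\approx1.167.
$$
\end{Proposition}

\section{Performance comparison} \label{compare}

\begin{Theorem} \label{upper}
For every regular allocation and every $\eps>0$, the test $ALR_n$ satisfies $n\,h_w\,p_n(w)=(K+o(1))\,q_w$ and
\be \label{opt}
e_n(w)=1+\frac{\sqrt2\,z}{\sqrt{L_w}}+\frac1{L_w}\Bigl(\log\frac{w\,h_w}{Kq_w\sqrt{4\pi L_w}}+\frac{z^2}2-1+o(1)\Bigr),
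\ee
uniformly in $1\leq w\leq(1-\eps)W$. The sum in (\ref{kraft}) converges to $K$ for this test.
\end{Theorem}

By Theorem~\ref{lower}, no test can lower the bracket in (\ref{opt}) by a fixed positive amount at all $w\leq W$. For example, if $q_w\propto1/w$ and $w/\log n\ra\infty$, then the bracket is
$$
\tfrac32\log L_w+\log\log W-\log(\sqrt{4\pi}K)+\tfrac12z^2-3-2\gamma+o(1).
$$

\begin{Theorem} \label{scan}
The following statements hold uniformly in $1\leq w\leq W/(\log n)^4$.
\begin{itemize}
\item[(a)] A regular scan has $\displaystyle\th_{min}(w)=c_w+z-\frac{2\,\Ex\log M(m_w)+o(1)}{v_w}$.
\item[(b)] For every regular allocation there is a regular scan with
$$
n\,h_w\,p_n(w)=\frac{K^*+o(1)}{\Delta(m_w)}\,q_w.
$$
\item[(c)] For every regular scan there is a regular allocation such that
$$
p_n^{ALR}(w)\ \geq\ (1-o(1))\,\frac K{K^*}\,\Delta(m_w)\,p_n^{scan}(w).
$$
\end{itemize}
\end{Theorem}

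So every regular scan is asymptotically inadmissible for the realized exponent: a single test lowers $e_n(w)$ by at least $(\log(K\Delta(m_w)/K^*)-o(1))/L_w$ at all these lengths. This factor is sharp, by (b) with $W=\lfloor n^p\rfloor$ and $q_w\propto1/w$ together with Theorem~\ref{lower}. The part $K/K^*$ is lost because a maximum does not pool evidence from distant intervals. The part $\Delta$ is lost because it does not pool evidence from overlapping ones, and it tends to $e^{2\gamma-1}$ for signals much longer than $\log n$. Both parts are bounded, so (b) also shows that a well calibrated scan is within a constant factor of the optimal realized level.

\begin{Corollary} \label{cor}
Let $p<1$. Uniformly in $w\leq n^p$,
\begin{align*}
DS_n:\quad&e_n(w)=1+\frac{\sqrt2\,(z+\kappa_n)}{\sqrt{L_w}}+\frac{\frac12(z+\kappa_n)^2-2\,\Ex\log M(m_w)+o(1)}{L_w},\\
SAC_n:\quad&e_n(w)=1+\frac{\sqrt2\,z}{\sqrt{L_w}}+\frac{\sqrt2\,x_\alp+o(1)}{(\log n)^{2/5}\sqrt{L_w}},\qquad x_\alp=\Bigl(\frac6{e\sqrt{2\pi}\,K^*}\Bigr)^{1/5},\\
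\mbox{blocked scan}:\quad&e_n(w)=1+\frac{\sqrt2\,z}{\sqrt{L_w}}+O\Bigl(\frac{\log L_w}{L_w}\Bigr).
\end{align*}
Moreover $\kappa_n$ is bounded and $\liminf\kappa_n>0$.
\end{Corollary}

Hence the constant $b$ in (\ref{WP}) is asymptotically $\sqrt2\,z$ for $SAC_n$ and the blocked scan, whatever $p$ is, and strictly larger for $DS_n$. This is the ordering predicted in Appendix~B of Walther and Perry. The next term shows that the blocked scan is eventually better than $SAC_n$.

\section{Other settings} \label{other}

The results concern model (\ref{model}), and we make no claim for other noise distributions or for signals longer than $W$. Theorem~\ref{lower} applies to the Bonferroni scan and to other scans on sparse sets of intervals, but the expansions do not, and Theorem~\ref{scan} does not cover the blocked scan, whose critical values jump. The error terms in the proofs decay slowly, so simulation remains the way to evaluate $e_n(w)$ at a given $n$.

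\newpage
\appendix
{\LARGE\bf Appendix}

\section{Proof of Theorem~\ref{lower}}

Throughout the Appendix $n$ is large, $\ell=\log n$, $r=\log\ell$ and $\eta=r^{-3}$. The letters $c,C$ denote positive constants that do not depend on $n$. Terms $O(\cdot)$ and $o(\cdot)$ have deterministic bounds that are uniform over the intervals concerned. A number, or the probability of an event, is {\sl negligible} if it is $O(e^{-cr^2})$; it stays so after multiplication by a power of $\ell$. A {\sl window} is an interval of length at most $W$. On deterministic quantities a subscript $J$ stands for $|J|$. The only upper bound on $W$ that we use is $L_W\geq r^{10}$, which also holds for $2W$. It gives $\sqrt2\,r^5\leq v_w\leq\sqrt{2\ell+2}$.

Let $G=\sup_a(m|U_a|-m^2|a|/4)$. The exponential martingale inequality gives $\Pr(G>x)\leq4e^{-x/2}$, and
\be \label{G}
-G-\tfrac34m^2|a|\ \leq\ V_a(m)\ \leq\ G-\tfrac14m^2|a|.
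\ee
Therefore
\be \label{h}
0\leq\log M\leq G,\quad\ |\log S+\log(1\wedge m^2)|\leq G+C,\quad\ h(m)\asymp1\wedge m^4,
\ee
and in particular $c/w^2\leq h_w\leq C\ell^2/w^2$.

We work with general thresholds $(u_w)_{w\leq W}$ that satisfy
\be \label{A}
v_w-\frac{Cr}{v_w}\leq u_w\leq v_w+C,\qquad|u_w^2-u_{w'}^2|\leq C\bigl(r+|\log(w/w')|\bigr).
\ee
This holds whenever $u_w>0$ and $|u_w^2-v_w^2|\leq Cr$. Put $\th_w=u_w+z$, $k_w=h_w\Pb(u_w)$ and
$$
X_J=e^{\th_J(T_J-u_J)},\qquad A=\sum_{|J|\leq W}h_JX_J,\qquad\lambda=\sum_{w\leq W}nk_w.
$$
Then
\be \label{pi}
h_JX_J=\pi_J\,\frac{d\Pr_{J,\th_J}}{d\Pr_0},\qquad\pi_J=\frac{h_J\phi(u_J)}{\phi(z)}=\bigl(1+O(1/v_J)\bigr)\frac{v_Jk_J}{\phi(z)}.
\ee
By (\ref{A}) we have $\pi_J\leq\ell^C/(n|J|)$. Hence for every interval $Q$
\be \label{mass}
\sum_{J\cap Q\neq\emptyset}\pi_J\ \leq\ \ell^C\,\frac{|Q|+W}n.
\ee

The next four lemmas assume (\ref{A}). In them $I$ is a window of length $w$ at distance at least $W$ from $0$ and $n$, and $|\th-u_w|\leq C$. Let $\Nb$ be the set of windows whose endpoints are within $\eta w$ of the corresponding endpoints of $I$. Let $I^+$ be $I$ extended by $\lfloor\eta w\rfloor$ on both sides.

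\begin{Lemma} \label{near}
Under $\Pr_{I,\th}$ there are variables $\Sigma_w,\Sigma_w^*$ with the following properties. They are functions of $(Y_i)_{i\in I^+}$ and of auxiliary randomness, they are independent of $T_I$ and at most $Cr^2$ in absolute value, and their law depends neither on $\th$ nor on the position of $I$. Further:
\begin{itemize}
\item[(a)] Outside a negligible event,
$$
\sum_{J\in\Nb}h_JX_J=X_Ie^{\Sigma_w+o(1)},\qquad\max_{J\in\Nb}X_J=X_Ie^{\Sigma_w^*+o(1)}.
$$
\item[(b)] $\sum_{w\leq W}nk_w\,\Ex\Sigma_w\leq o(1)\,\lambda$ and $0\leq\Ex\Sigma_w^*\leq Cr$.
\item[(c)] Let $(k_w)$ or $(\Pb(u_w))$ be smooth and $w\leq(1-2\eta)W$. Outside a negligible event,
$$
\Sigma_w=\log(h_wSS')+o(1),\qquad\Sigma_w^*=\log(MM')+o(1),
$$
where $(S,M)$ and $(S',M')$ are independent copies of $(S(m_w),M(m_w))$, independent of $T_I$. Hence $\Ex\Sigma_w=o(1)$ and $\Ex\Sigma^*_w=2\,\Ex\log M(m_w)+o(1)$.
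\end{itemize}
\end{Lemma}

Let $\Omega$ be the event that $|T_J|\leq6\sqrt\ell$ for all intervals $J$. Since $\th\leq2\sqrt\ell$, a union bound shows that $\Omega^c$ has probability at most $2n^{-6}$ under $\Pr_0$ and under $\Pr_{I,\th}$.

\begin{Lemma} \label{far}
(a) On $\Omega$, $X_J>1$ implies $\sum h_{J'}X_{J'}\geq\ell^{-C}$, where the sum is over $J'\subset J$ with $|J'|\geq|J|/2$.

(b) Let $Q$ be an interval with $|Q|\leq\sqrt{nW}$. Outside a $\Pr_{I,\th}$-negligible event, the windows $J\notin\Nb$ that meet $Q$ satisfy $\sum h_JX_J\leq e^{-r^5}$ and $\max X_J\leq1$. Under $\Pr_0$ this holds for all windows that meet $Q$.
\end{Lemma}

\begin{Lemma} \label{null}
If $\lambda>0$ does not depend on $n$, then there are constants $a_n$ such that $A-a_n\stackrel d\ra\lambda\zeta$ under $\Pr_0$.
\end{Lemma}

\begin{Lemma} \label{power}
If $\lambda>0$ does not depend on $n$ and $t_n$ is the $(1-\alp)$-quantile of $A$ under $\Pr_0$, then
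$$
\frac{\Pr_{I,\th}(A\leq t_n)}{1-\alp}=\Phi(u_w-\th)+\phi(u_w-\th)\,\frac{\log(\lambda/K)-\Ex\Sigma_w+o(1)}{v_w}.
$$
\end{Lemma}

We first deduce the theorem. Let $\psi$ be a test of level at most $\alp$. We need the crude bound
\be \label{crude}
\th_{min}(w)-z\ \geq\ v_w-Cr/v_w,\qquad w\leq W.
\ee
Let $\th>\th_{min}(w)$. Sorting the positions modulo $w$ gives $N\geq n/(2w)$ disjoint windows $J$ on which the average power is at least $\beta$. Define $s>0$ by $s^2=2\log(n/(2w))-4r$, and let $\Lambda$ be the average of $e^{\th T_J-\th^2/2}{\bf 1}(T_J\leq s)$ over these windows. Under $\Pr_0$ the terms are independent, have mean $\Phi(s-\th)$ and are at most $e^{s^2/2}$. So ${\rm Var}_0\Lambda\leq e^{s^2/2}/N\leq\ell^{-2}$, and
$$
\beta\ \leq\ \Phi(\th-s)+\Ex_0\psi\Lambda\ \leq\ \alp+(1-\alp)\Phi(\th-s)+1/\ell.
$$
Thus $\th\geq s+z-C/\ell$, which gives (\ref{crude}).

Suppose now that the sum in (\ref{kraft}) exceeds a fixed $\lambda>K$ along a subsequence. Put $\bar u_w=\sqrt{v_w^2+10r}$, so that $\sum_wnh_w\phi(\bar u_w)=O(\ell^{-2})$. By continuity there is $t>0$, depending on $n$, such that
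$$
u_w=\min\bigl(\th_{min}(w)-z+t,\ \bar u_w\bigr)
$$
has $\sum_wnk_w=\lambda$. These thresholds satisfy (\ref{A}) by (\ref{crude}). If $u_w<\bar u_w$, then $\th_w>\th_{min}(w)$. The windows of the remaining lengths have total weight $\sum\pi_I=O(\ell^{-2})$. By (\ref{pi}) and the Neyman--Pearson lemma,
$$
\sum_I\pi_I\,\Pr_{I,\th_I}(A\leq t_n)\ \leq\ \sum_I\pi_I\,\Ex_{I,\th_I}(1-\psi)\ \leq\ (1-\beta)\sum_I\pi_I+O(\ell^{-2}).
$$
Windows within $W$ of $0$ or $n$ have negligible weight by (\ref{mass}). For the others we insert Lemma~\ref{power}. The leading terms cancel, since $(1-\alp)\Phi(-z)=1-\beta$. Using (\ref{pi}), $|\Sigma_w|\leq Cr^2=o(v_w)$ and Lemma~\ref{near}(b), we obtain
$$
\lambda\log\frac\lambda K\ \leq\ \sum_{w\leq W}nk_w\,\Ex\Sigma_w+o(1)\ \leq\ o(1).
$$
This contradicts $\lambda>K$. $\Box$

\medskip
{\sl Proof of Lemma~\ref{near}.} Write $u,v,m$ for $u_w,v_w,m_w$. Take an auxiliary standard normal $\xi$ and put $\tilde Z=Y-(T_I-\xi){\bf 1}_I/\sqrt w$. Then $\tilde Z$ is a standard normal vector that is independent of $T_I$. Index $J\in\Nb$ by the signed amounts $a,b$ by which its left and right endpoints lie outside those of $I$. Then $|J|=w+a+b$ and
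$$
\sum_{i\in J}\tilde Z_i=\sqrt w\,\xi+U_a+U_b'.
$$
Here $U$ and $U'$ are independent two-sided random walks, which we continue beyond $\eta w$ with auxiliary steps. Primes refer to $U'$, and an omitted argument is $m$. Let ${\cal G}=\{G,G'\leq r^2\}$. Outside a negligible event, ${\cal G}$ holds and $|\xi|,|T_I-\th|\leq r$.

Put $\delta=(|a|+|b|)/w\leq2\eta$ and $d=v^2\delta=m^2(|a|+|b|)$. The correlation $\rho_J=|I\cap J|/\sqrt{w|J|}$ equals $1-\delta/2+O(\delta^2)$, and
$$
T_J-T_I=-(1-\rho_J)T_I+\bigl(\sqrt{w/|J|}-\rho_J\bigr)\xi+\frac{U_a+U_b'}{\sqrt{|J|}}.
$$
Both $T_I$ and $\th_J$ are $v(1+O(\eta))$, the middle term is $O(\delta r)$, and $m(|U_a|+|U_b'|)\leq2r^2+d/4$. Hence $\th_J(T_J-T_I)=V_a+V_b'+O(\eta(r^2+d))$. Further, (\ref{A}) gives $u_J-u=O(r/v)$, so
$$
\th_J(T_I-u_J)-\th_I(T_I-u)=(u_J-u)(T_I-z-u_J-u)=\log\frac{\Pb(u_J)}{\Pb(u)}+O(r^2/v).
$$
Together these give
\be \label{ratio}
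\frac{X_J}{X_I}=\frac{\Pb(u_J)}{\Pb(u)}\exp\Bigl(V_a+V_b'+O\bigl(\eta(r^2+d)\bigr)\Bigr).
\ee

On ${\cal G}$, errors $O(\eta(r^2+d))$ in the exponents change $\sum_\Nb(k_J/k_w)e^{V_a+V_b'}$ only by a factor $e^{o(1)}$. To see this, note that $k_J/k_w$ and $\Pb(u_J)/\Pb(u)$ lie in $[\ell^{-C},\ell^C]$. By (\ref{G}), each term is at most $e^{3r^2-d/5}$, with or without the error. So the terms with $d>60r^2$ add up to at most $e^{-3r^2}\sum_{a,b}e^{-d/10}\leq Ce^{-3r^2}/h_w$. The terms with $-m^{-2}\leq a,b\leq0$ belong to $\Nb$ and add up to at least $\ell^{-C}e^{-2r^2}/h_w$. For $d\leq60r^2$ the error is $O(1/r)$, and the claim follows. It also holds for the maximum of (\ref{ratio}), because the terms with $d>60r^2$ are smaller than the term $J=I$.

If $m'=m(1+O(\eta))$, then $V_a(m')=V_a+O(\eta(r^2+m^2|a|))$ on ${\cal G}$. The same truncation gives $S(m')=Se^{o(1)}$ there, and likewise for $S'$. With (\ref{h}) this yields $h(m')=h(m)e^{o(1)}$. These facts apply to $m'=m_J$ for $J\in\Nb$. Therefore (a) and the bound $Cr^2$ hold with
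$$
\Sigma_w={\bf 1}_{\cal G}\log(h_wSS'R_w),\qquad
R_w=\sum_{J\in\Nb}\frac{k_J}{k_w}\,\frac{e^{V_a(m_J)}}{S(m_J)}\,\frac{e^{V_b'(m_J)}}{S'(m_J)},
$$
$$
\Sigma_w^*={\bf 1}_{\cal G}\max_{J\in\Nb}\Bigl(V_a+V_b'+\log\frac{\Pb(u_J)}{\Pb(u)}\Bigr).
$$

For (b), recall that $\Ex\log(h_wSS')=0$. So (\ref{h}) and $\log x\leq x-1$ give $\Ex\Sigma_w\leq\Ex R_w-1+o(1)$. Since $w'=|J|$ and $(a,b)$ determine $w$,
$$
\sum_{w\leq W}k_w\,\Ex R_w\ \leq\ \sum_{w'\leq W}k_{w'}\Bigl(\sum_a\Ex\frac{e^{V_a(m_{w'})}}{S(m_{w'})}\Bigr)^2=\sum_{w'\leq W}k_{w'}.
$$
This proves the first claim. The second follows from $0\leq\Sigma_w^*\leq G+G'+Cr$.

In (c), both $k_J/k_w$ and $\Pb(u_J)/\Pb(u)$ are $1+o(1)$ on $\Nb$, because $h_J/h_w$ is. Also $\Nb$ contains all $(a,b)$ with $d\leq60r^2$. By the truncation above, $R_w=1+o(1)$ and $\Sigma_w^*=\log(MM')+o(1)$ on ${\cal G}$. $\Box$

\medskip
{\sl Proof of Lemma~\ref{far}.} (a) Let $T_J>u_J$, and move each endpoint of $J$ inward by at most $|J|\ell^{-3}$. This produces at least $|J|^2\ell^{-6}$ windows $J'$. On $\Omega$ each has $T_{J'}\geq T_J-12/\ell\geq u_{J'}-Cr/v_J$. So $X_{J'}\geq\ell^{-C}$, while $h_{J'}\geq c/|J|^2$.

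(b) If $\rho_J\leq2/\ell$, then $\Ex_{I,\th}h_JX_J=\pi_Je^{\th\th_J\rho_J}\leq C\pi_J$. By (\ref{mass}), the sum of $h_JX_J$ over such windows within distance $W$ of $Q$ has mean at most $\ell^C\sqrt{W/n}\leq\ell^Ce^{-r^{10}/2}$. So it is below $e^{-r^6}$ outside a negligible event. The windows $J'$ in (a) have $\rho_{J'}\leq2\rho_J$, so (a) then gives $X_J\leq1$ for all $J$ that meet $Q$ and have $\rho_J\leq1/\ell$. Under $\Pr_0$ this argument covers all windows.

Now let $J\notin\Nb$ and $\rho_J>1/\ell$. Then $J$ meets $I$ and $\ell^{-2}\leq|J|/w\leq\ell^2$. The sum of $h_J$ over these windows is at most $\ell^C$, and $u_J=u_w+o(1)$ by (\ref{A}). One of $I\setminus J$ and $J\setminus I$ has more than $\eta w$ points, so $\rho_J\leq(1+\eta)^{-1/2}\leq1-\eta/4$.

Cover the region occupied by these windows with a grid of $O(\ell^4)$ points and mesh $\lceil w\ell^{-2}\rceil$. The sum of the $Z_i$ over $J$ splits into a sum between two grid points and two partial sums that start at a grid point and are shorter than the mesh. By the Gaussian tail bound and L\'evy's inequality, each piece is at most $\frac r3\sqrt{|J|}$, for all these $J$ at once, with probability at least $1-C\ell^8e^{-r^2/18}$. In that case
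$$
T_J-u_J\ \leq\ (1-\eta/4)\th+r-u_J\ \leq\ -r^2/5,
$$
and so $X_J\leq e^{-r^7/5}$. $\Box$

\medskip
{\sl Proof of Lemma~\ref{null}.} Cut $(0,n]$ into $N$ cells of length $\lfloor\sqrt{nW}\rfloor$ and a shorter remainder. Call a window {\sl marginal} if it meets the remainder or comes within $W$ of a cell boundary. By (\ref{mass}) the marginal windows have negligible total weight $\sum\pi_J$. Hence $A=A_1+\cdots+A_N+o_p(1)$, where the $A_j$ are the i.i.d. sums over the windows inside each cell.

Let $Q$ be the first cell. By (\ref{pi}), for any event $F$,
\be \label{tilt}
N\,\Pr_0(F)=N\sum_{I\subset Q}\pi_I\,\Ex_{I,\th_I}\bigl[A_1^{-1};F\bigr].
\ee
If $F\subset\{A_1\geq\ell^{-C}\}$, then marginal $I$ and negligible events contribute a negligible amount to the right side. For the other $I$, Lemmas \ref{near} and \ref{far} give
\be \label{cell}
A_1=X_Ie^{\Sigma_w+o(1)}+O(e^{-r^5}).
\ee
Under $\Pr_{I,\th_I}$ we have $\log X_I\sim N(z\th_w,\th_w^2)$. Its density is $(1+o(1))\phi(z)/v_w$ on $[-r^3,r^3]$ and at most $C/v_w$ everywhere. Since $\Sigma_w$ is independent of $X_I$, the density of $\log X_I+\Sigma_w$ has the same properties with $[-r^2,r^2]$ in place of $[-r^3,r^3]$. So
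$$
\Ex_{I,\th_I}\bigl[A_1^{-1};A_1>x\bigr]=(1+o(1))\frac{\phi(z)}{v_w\,x}
$$
uniformly in $1/\ell\leq x\leq\ell$. By (\ref{pi}) and (\ref{tilt}), $N\Pr_0(A_1>x)=(1+o(1))\lambda/x$ in this range. Together with $N\Ex_0A_1\leq C\sqrt\ell$ this gives
$$
N\,\Ex_0[A_1^2;A_1\leq\eps]\ \leq\ C\ell^{-1/2}+C\eps
$$
for fixed $\eps>0$. The limit theorem for triangular arrays (Gnedenko and Kolmogorov, 1954, \S25) now shows that the centered sum converges to an infinitely divisible law with L\'evy measure $\lambda x^{-2}dx$ on $(0,\infty)$ and no Gaussian part. This is a shift of the law of $\lambda\zeta$. $\Box$

\medskip
{\sl Proof of Lemma~\ref{power}.} The statistic $A$ is a convex function of $Y$ with a continuous distribution. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $F_n(t)=\Pr_0(A\leq t_n+t)$ is log-concave. By Lemma~\ref{null} it converges to a positive, strictly increasing limit. Comparing slopes of $\log F_n$ at $-2,-1,0$ shows that $F_n$ is $C$-Lipschitz on $[-1,\infty)$ and that $F_n(-t)\leq Ce^{-ct}$ for $t\geq1$.

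Let $Z'$ be $Y$ with the coordinates in $I^+$ replaced by new standard normal variables. Then $Z'$ has law $\Pr_0$ and is independent of $(T_I,\Sigma_w)$. Put $\Gamma=t_n-A(Z')$. We have $\Pr(\Gamma>0)=1-\alp$ exactly, and $\Gamma\stackrel d\ra\lambda(\zeta_\alp-\zeta)$. The bounds on $F_n$ show that $\{|\Gamma|\leq e^{-r^2}\}$ is negligible and that $\Ex[(\log\Gamma)^2;\Gamma>0]\leq C$. Hence
$$
\Ex[\log\Gamma\mid\Gamma>0]\ \ra\ \log(\lambda/K).
$$
Apply Lemma~\ref{far}(b) with $Q=I^+$ to both $Y$ and $Z'$. With Lemma~\ref{near}(a) we get, outside a negligible event,
$$
A(Y)=A(Z')+X_Ie^{\Sigma_w+o(1)}+O(e^{-r^5}).
$$
Up to negligible events, $A(Y)\leq t_n$ therefore holds if and only if $\Gamma>0$ and $\th_w(T_I-u_w)\leq\log\Gamma-\Sigma_w+o(1)$. By independence,
$$
\Pr_{I,\th}(A\leq t_n)=\Ex\Bigl[\Phi\Bigl(u_w-\th+\frac{\log\Gamma-\Sigma_w}{\th_w}\Bigr);\Gamma>0\Bigr]+o(1/v_w).
$$
Expanding $\Phi$ to first order and replacing $\th_w$ by $v_w$ costs $O(r^4/v_w^2)=o(1/v_w)$. $\Box$

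\section{Proof of Theorem~\ref{upper}}

Smoothness and $\sum q_w=1$ give $wq_w\leq C$. So $n\Pb(u_w)/w=Kq_w/(wh_w)$ lies in $[\ell^{-C},C]$. Hence $|u_w^2-v_w^2|\leq Cr$ and (\ref{A}) holds. Moreover $A=ALR_n$, $\lambda=K$, and $k_w=Kq_w/n$ is smooth.

Only a negligible fraction of the positions of $I$ are within $W$ of $0$ or $n$. By Lemmas \ref{near}(c) and \ref{power}, the average probability of acceptance is thus $(1-\alp)\Phi(u_w-\th)+o(1/v_w)$ for $w\leq(1-\eps)W$ and bounded $\th-u_w$. This probability decreases in $\th$, so $\th_{min}(w)=u_w+z+o(1/v_w)$. That is, $p_n(w)=(1+o(1))\Pb(u_w)$, and (\ref{opt}) follows from (\ref{convert}).

Finally $\sum_{w>(1-\eps)W}q_w\leq C\eps+o(1)$ for $\eps\leq1/2$. Letting $\eps\ra0$ and using Theorem~\ref{lower} shows that the sum in (\ref{kraft}) tends to $K$. $\Box$

\section{Proof of Proposition~\ref{const}}

By Mecke's formula for the Poisson process,
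\begin{align*}
\Ex\Bigl[\sum_{x_i>\eps}x_i-\log\frac1\eps;\ \zeta<\zeta_\alp\Bigr]
&=\int_\eps^\infty\Pr(\zeta+x<\zeta_\alp)\frac{dx}x-(1-\alp)\log\frac1\eps\\
&=\Ex\bigl[\log\max(\zeta_\alp-\zeta,\eps);\ \zeta<\zeta_\alp\bigr].
\end{align*}
The truncated sum differs from $\zeta$ by a variable that tends to $0$ in $L^2$. Hence $\Ex[\zeta\mid\zeta<\zeta_\alp]=-\log K$. The event $B=\{\max x_i\leq1/K^*\}$ also has probability $1-\alp$, and $\Ex[\zeta\mid B]=-\log K^*$. Among events of this probability, $\{\zeta<\zeta_\alp\}$ is the almost surely unique minimizer of the conditional mean of $\zeta$. As $\zeta$ is not bounded above on $B$, we get $K>K^*$.

Jensen's inequality gives $\Delta\geq1$. Next we show that
\be \label{second}
\Ex(M/S)^2\ \leq\ C(1\wedge m^4).
\ee
This is trivial for $m\geq1$. For $m<1$ let $k=\lceil m^{-2}\rceil$, and let $O_j$ be the oscillation of $V$ on $\{jk,\ldots,jk+k-1\}$. Then $\Ex e^{4O_j}\leq C$, since $m^2k\leq2$. If the maximum of $V$ lies in the $j$th group, then $kM/S\leq e^{O_j}$, and $G\geq(|j|-1)/4$ by (\ref{G}). By Cauchy--Schwarz,
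$$
\Ex(kM/S)^2\ \leq\ C\sum_j\Pr\bigl(G\geq(|j|-1)/4\bigr)^{1/2}\ \leq\ C,
$$
which is (\ref{second}). Since $h\Delta=g^2e^{-2\Ex\log M}$, it follows from (\ref{h}) and (\ref{second}) that
\be \label{gh}
h\ \leq\ h\Delta\ \leq\ g^2\ \leq\ Ch.
\ee

The bounds (\ref{h}) provide uniform integrability in the following limits. As $m\ra\infty$, $S$ and $M$ tend to $1$, and so do $h$ and $\Delta$. For $m\ra0$ write $V_a=B(m^2a)-m^2|a|/2$ with a two-sided Brownian motion $B(\cdot)$, and let $E_1,E_2$ be independent standard exponential variables. Then $\log M\ra\sup_t(B(t)-|t|/2)$, which has the law of $\max(E_1,E_2)$ and mean $3/2$. Also $m^2S\ra\int e^{B(t)-|t|/2}dt$. By Dufresne~(1990) the integral over a half-line has the law of $2/E_1$. So
$$
\Ex\log(m^2S)\ \ra\ \log2+\Ex\log(E_1+E_2)-2\,\Ex\log E_1=\log2+1+\gamma.
$$
This gives the claim for $h$. With (\ref{g}) we obtain $h\Delta\sim\frac14e^{-3}m^4$, so $\Delta\ra e^{2\gamma-1}$. $\Box$

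\section{Proof of Theorem~\ref{scan}}

Write $g_w=g(m_w)$ and take $u_w=c_w$, so that $T_J>c_J$ means $X_J>1$.

\begin{Lemma} \label{scanlemma}
Suppose that $(c_w)_{w\leq W}$ satisfies (\ref{A}).
\begin{itemize}
\item[(a)] If the scan has exact level $\alp$, then $\th_{min}(w)=c_w+z-(\Ex\Sigma_w^*+o(1))/v_w$ uniformly in $w\leq W\ell^{-4}$.
\item[(b)] If $(\Pb(c_w))$ is smooth and $\lambda^*=\sum_{w\leq W}ng_w^2\Pb(c_w)$, then
$$
\Pr_0\bigl(T_J\leq c_J\mbox{ for all }|J|\leq W\bigr)=e^{-\lambda^*}+o(1).
$$
\end{itemize}
\end{Lemma}

The lemma is proved below. For any scan of level $\alp$, the $\lfloor n/w\rfloor$ disjoint windows of length $w$ show that $\Pb(c_w)\leq Cw/n$. Hence
\be \label{auto}
c_w\geq v_w-Cr/v_w,\qquad w\leq W.
\ee
As $(-\log\Pb)'(x)\geq x$, smoothness gives the second condition in (\ref{A}). So regular scans satisfy (\ref{A}), and part (a) of the theorem follows from Lemmas \ref{scanlemma}(a) and \ref{near}(c). It can be restated as
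\be \label{restate}
n\,h_w\,\Delta(m_w)\,p_n(w)=(1+o(1))\,ng_w^2\,\Pb(c_w).
\ee
The numbers $g_w$ are smooth, because $(m_w)$ is smooth and (\ref{g}) gives
$$
0\leq m\,(\log g)'(m)=m\sum_{k\geq1}k^{-1/2}\phi(m\sqrt k/2)\leq m\int_0^\infty x^{-1/2}\phi(m\sqrt x/2)\,dx=2.
$$

For (b), define $c_w$ by $ng_w^2\Pb(c_w)=tq_w$ for $w\leq W$, and put $c_w=\infty$ otherwise. Then $(\Pb(c_w))$ is smooth. By (\ref{gh}), $|c_w^2-v_w^2|\leq Cr$ for $t$ in a compact subset of $(0,\infty)$. The level is continuous and increasing in $t$, and it tends to $1-e^{-t}$ by Lemma~\ref{scanlemma}(b). So it equals $\alp$ for some $t=K^*+o(1)$, and (\ref{restate}) gives the claim.

For (c), Lemma~\ref{scanlemma}(b) shows that a regular scan has $\lambda^*\leq K^*+o(1)$. Let $q_w$ be proportional to $ng_w^2\Pb(c_w)+1/(\ell^2w)$. This is a regular allocation, and $ng_w^2\Pb(c_w)\leq(K^*+o(1))q_w$. Now compare (\ref{restate}) with Theorem~\ref{upper}. $\Box$

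\medskip
{\sl Proof of Lemma~\ref{scanlemma}.} (a) Take $Z'$ as in the proof of Lemma~\ref{power}, and let $H=\max_{|J|>W}(T_J-c_J)$. If $\Omega$ holds for both $Y$ and $Z'$, then $H(Y)$ and $H(Z')$ differ by at most $12\sqrt{\ell|I^+|/W}\leq C\ell^{-3/2}$. Nazarov's inequality (Chernozhukov et al., 2017, Lemma~A.1) states that the maximum of $D\geq2$ jointly normal variables with unit variances and arbitrary means falls into an interval of length $x$ with probability at most $Cx\sqrt{\log D}$. So the events $\{H(Y)\leq0\}$ and $\{H(Z')\leq0\}$ differ with probability $O(1/\ell)=o(1/v_w)$.

Apart from this and from negligible events, Lemmas \ref{near}(a) and \ref{far}(b) show that the scan accepts $Y$ if and only if it accepts $Z'$ and $\th_w(T_I-c_w)\leq-\Sigma_w^*+o(1)$. By independence and Taylor expansion, the probability of acceptance is
$$
(1-\alp)\,\Phi\bigl(c_w-\th-\Ex\Sigma_w^*/v_w\bigr)+o(1/v_w).
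$$
We average over positions and solve for $\th$ as in the proof of Theorem~\ref{upper}.

(b) Put $u_w=c_W$ for $W<w\leq2W$, which preserves (\ref{A}) and smoothness. We use Lemmas \ref{near} and \ref{far} and the cells from the proof of Lemma~\ref{null}, all with $2W$ in place of $W$. By Lemma~\ref{far}(a) and Markov's inequality for the marginal windows, an exceedance by a window that is not inside a cell has negligible probability.

Let $F$ be the event that $\Omega$ holds and $X_J>1$ for some $J\subset Q$ with $|J|\leq W$. By Lemma~\ref{far}(a), $F\subset\{A_1\geq\ell^{-C}\}$. So we may ignore marginal $I$ and negligible events in (\ref{tilt}). There are three ranges for $w=|I|$.

First let $w\leq(1-2\eta)W$. By Lemmas \ref{near} and \ref{far} and by (\ref{cell}), $F$ lies between the events $\{X_IMM'>e^{\pm o(1)}\}$, and $A_1=X_Ih_wSS'e^{o(1)}$ on $F$. The variable $MM'/(h_wSS')$ has a bounded second moment by (\ref{second}), so negligible events can be restored by Cauchy--Schwarz. Integrating over $y=\log(X_IMM')$ with the density bounds stated after (\ref{cell}) gives
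$$
\Ex_{I,\th_I}\bigl[A_1^{-1};F\bigr]=\frac{\phi(z)}{v_w}\Bigl(\Ex\frac{MM'}{h_wSS'}\int_0^\infty e^{-y}dy+o(1)\Bigr)=(1+o(1))\frac{\phi(z)\,g_w^2}{v_w\,h_w},
$$
where the last step uses (\ref{gh}). Multiplied by $\pi_I$, this is $(1+o(1))g_w^2\Pb(u_w)$.

For $(1-2\eta)W<w\leq(1+3\eta)W$ the same expression is an upper bound. The numbers $g_w^2\Pb(u_w)$ are comparable on $[W/2,2W]$, so this range contributes $O(\eta+1/W)\lambda^*$. For larger $w$, the set $\Nb$ contains no window of length at most $W$, and $F$ is negligible by Lemma~\ref{far}(b).

Hence $N\Pr_0(F)=(1+o(1))\lambda^*+o(1)$. The claim follows, since $N\Pr_0(\Omega^c)\ra0$, the cells are independent, and $\lambda^*\leq\ell^C=o(N)$. $\Box$

\section{Proof of Corollary~\ref{cor}}

For the blocked scan take $W=\lfloor n^{p'}\rfloor$ with $p<p'<1$. The proof of Theorem~2 in Walther and Perry~(2022) shows that $c_w^2\leq v_w^2+Cr$ for $w\leq W$. With (\ref{auto}) we get $|c_w^2-v_w^2|\leq Cr$. Lemmas \ref{scanlemma}(a) and \ref{near}(b) give $\th_{min}(w)=v_w+z+O(r/v_w)$, as claimed.

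For $SAC_n$ take $W=\lfloor ne^{-r^{10}}\rfloor$. Fix $x>0$ and consider its critical values with $\tau=x\ell^{-2/5}$ in place of $\tau_n$. They satisfy the assumptions of Lemma~\ref{scanlemma}(b), and
$$
n\Pb(c_w)=(1+o(1))\frac{w\,e^{-\tau v_w}}{e\sqrt{2\pi}\,v_w(1+\log w)^2}.
$$
Lengths with $L_w>\ell^{9/10}$ have $\tau v_w\geq x\ell^{1/20}$ and contribute $o(1)$ to $\lambda^*$. For the others, $\log w\sim\ell$ and $g_w^2\sim v_w^4/(4w^2)$. Substituting $dw/w=-v\,dv$ gives
$$
\lambda^*=\frac{1+o(1)}{4e\sqrt{2\pi}\,\ell^2}\int_0^\infty v^4e^{-\tau v}\,dv+o(1)\ \ra\ \frac6{e\sqrt{2\pi}\,x^5}.
$$

For longer intervals we use Theorem~8.1 of Piterbarg~(1996). It implies that a continuous centered Gaussian field $X$ on a compact planar rectangle, with unit variance and $\Ex(X_s-X_{s'})^2\leq C|s-s'|$, exceeds $t\geq1$ with probability at most $C't^4\Pb(t)$. Applied to standardized Brownian increments, this gives
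$$
\Pr_0\Bigl(\max_{y\leq|J|\leq2y}T_J>t\Bigr)\ \leq\ C\,\frac ny\,t^4e^{-t^2/2}.
$$
So each of the $O(r^{10})$ dyadic ranges above $W$ has an exceedance with probability $O(r^{20}/\ell^2)$, and these ranges do not affect the limit of the level. It follows that $\tau_n\sim x_\alp\ell^{-2/5}$. Theorem~\ref{scan}(a) gives the expansion, because $r/v_w=o(\ell^{-2/5})$ for $w\leq n^p$.

For $DS_n$, the quantile $\kappa_n$ is bounded by Theorem~2.1 of D\"umbgen and Spokoiny~(2001), so Theorem~\ref{scan}(a) again gives the expansion. Let $D_n=\max_J(T_J-v_{|J|})$, taken over the intervals that $DS_n$ uses. Letting $x\ra0$ above shows that $\Pr_0(D_n>0)\ra1$. So we can fix $n_0$ and $\eps>0$ with $\Pr_0(D_{n_0}>2\eps)>\alp$. Restricting $D_n$ to the intervals of $D_{n_0}$ dilated by $\lfloor n/n_0\rfloor$ gives $\Pr_0(D_n>\eps)>\alp$ for large $n$. Hence $\liminf\kappa_n\geq\eps$. $\Box$

\subsection*{References}

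\begin{description}
\item[] Burnaev, E.V. and Golubev, G.K. (2017). On one problem in multichannel signal detection. {\sl Probl. Peredachi Inf.} {\bf 53}(4), 69--83. arXiv:1712.06335.
\item[] Burnashev, M.V. and Begmatov, I.A. (1990). On a problem of signal detection leading to stable distributions. {\sl Theory Probab. Appl.} {\bf 35}, 556--560.
\item[] Chan, H.P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. {\sl Statist. Sinica} {\bf 23}, 409--428.
\item[] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. {\sl Ann. Probab.} {\bf 45}, 2309--2352.
\item[] Dobrushin, R.L. (1958). A statistical problem arising in the theory of detection of signals in the presence of noise in a multi-channel system and leading to stable distribution laws. {\sl Theory Probab. Appl.} {\bf 3}, 161--173.
\item[] Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. {\sl Scand. Actuar. J.} {\bf 1990}, 39--79.
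\item[] D\"umbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. {\sl Ann. Statist.} {\bf 29}, 124--152.
\item[] Gnedenko, B.V. and Kolmogorov, A.N. (1954). {\sl Limit Distributions for Sums of Independent Random Variables.} Addison-Wesley, Cambridge, MA.
\item[] Golubev, Y. and Pouet, C. (2019). Multi-level Bayes and MAP monotonicity testing. arXiv:1909.09517.
\item[] Kabluchko, Z. (2011). Extremes of the standardized Gaussian noise. {\sl Stochastic Process. Appl.} {\bf 121}, 515--533.
\item[] K\"ohne, J. and Mies, F. (2025). At the edge of Donsker's theorem: Asymptotics of multiscale scan statistics. arXiv:2506.05112.
\item[] K\"onig, C., Munk, A. and Werner, F. (2020). Multidimensional multiscale scanning in exponential families: Limit theory and statistical consequences. {\sl Ann. Statist.} {\bf 48}, 655--678.
\item[] Piterbarg, V.I. (1996). {\sl Asymptotic Methods in the Theory of Gaussian Processes and Fields.} Amer. Math. Soc., Providence.
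\item[] Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\sl Acta Sci. Math. (Szeged)} {\bf 34}, 335--343.
\item[] Proksch, K., Werner, F. and Munk, A. (2018). Multiscale scanning in inverse problems. {\sl Ann. Statist.} {\bf 46}, 3569--3602.
\item[] Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast alternatives. {\sl Electron. J. Stat.} {\bf 10}, 2641--2684.
\item[] Siegmund, D. (1985). {\sl Sequential Analysis: Tests and Confidence Intervals.} Springer, New York.
\item[] Siegmund, D. and Venkatraman, E.S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. {\sl Ann. Statist.} {\bf 23}, 255--271.
\item[] Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. {\sl Bernoulli} {\bf 6}, 191--213.
\item[] Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. {\sl Ann. Statist.} {\bf 38}, 1010--1033.
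\item[] Walther, G. and Perry, A. (2022). Calibrating the scan statistic: Finite sample performance versus asymptotics. {\sl J. R. Stat. Soc. Ser. B} {\bf 84}, 1608--1639. Numbering as in arXiv:2008.06136, version of July 2021.
\item[] Wilson, D.J. (2019). The harmonic mean p-value for combining dependent tests. {\sl Proc. Natl. Acad. Sci. USA} {\bf 116}, 1195--1200.
\end{description}

\end{document}
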